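# Trained Linear Transformers Tolerate Task Shifts Until They Can Compute Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on one family of regression prompts is often used on another. For one layer of linear self-attention trained on noiseless linear regression in $d$ dimensions, Zhang, Frei and Bartlett showed that two kinds of shift behave differently. Noisy or nonlinear labels are tolerated, while a change in the covariance of the inputs is not.

We determine how far these conclusions extend to networks with $L$ layers. In both cases the threshold is $3^L=2d+1$. Up to this depth, every global minimizer of a wide network competes with the best linear predictor on new tasks. Beyond it, there are global minimizers that fail under arbitrarily small label noise, and gradient flow can converge to them. Up to the threshold we also find the sharp factor by which a task shift amplifies the training loss: it is $N^{(3^L-3)/2}$ for training prompts of length $N$. For volume-preserving covariate shifts the threshold acts in the opposite direction. Below it no network improves on the zero predictor in the worst case. From it on, relative error $2d/(N+1)$ is attainable at all condition numbers simultaneously. We give the exact minimax error at every depth.

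## 1 Introduction

Transformers can solve a supervised learning problem that is given to them as a prompt, with their weights held fixed. Garg et al. [GTLV22] studied this ability, called in-context learning, by training on prompts labeled by random linear functions and testing on prompts generated in other ways.

Zhang, Frei and Bartlett [ZFB24] explained several of their observations for one layer of linear self-attention. They proved that gradient flow on noiseless prompts of length $N$ reaches a global minimum. On a prompt of length $M$ from a noisy or nonlinear task, this minimum is within $O(1/M+1/N^2)$ of the best linear predictor. It fails when the input covariance changes, and training on random covariances does not repair the failure. They name deep networks as a direction for further work.

The tolerance of task shifts is surprising, because the network is never trained on a label that departs from a linear function. One layer has few ways to detect such a departure, whereas a deep network can estimate the residual variance and react to it. The same extra capacity might also remove the sensitivity to covariate shifts.

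In this work we locate the depth at which each conclusion stops holding. Put $m=(3^L-1)/2$. We make the following contributions.

- We show that for $m\le d$ all global minimizers of a wide network compute the same function, which is linear in the labels. Its excess error on a new task is $O(1/M+N^{-2\lceil m/2\rceil})$.
- We show that for $m>d$ the excess error is unbounded over the global minimizers. Gradient flow from Gaussian initialization, with slowly trained hidden layers, reaches a minimizer whose excess error does not vanish as the prompts grow.
- We prove that for $m\le d$ and $M\ge N$, any network with training loss $\ell$ has excess error $O(1/M+N^{m-1}\ell)$, and we construct networks that attain the second term.
- We prove that for $m<d$ every network is almost useless at some covariance with determinant one and condition number polynomial in $d$. We then find the exact minimax error over all covariances of determinant one. For $m\ge d$ it is at most $2d/(M+1)$, and training on arbitrarily small volume-preserving perturbations of one covariance generalizes to the whole family.

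In dimension $d=20$, which is used in the experiments of [ZFB24], both transitions occur between three and four layers.

## 2 Additional Related Work

Von Oswald et al. [vO+23] showed that linear attention can implement gradient descent. Ahn et al. [ACDS23] and Mahankali et al. [MHM23] identified the optimum for one layer. The multilayer results of [ACDS23] concern critical points under constraints on the weights that make the prediction linear in the labels. The reduced model of Bordelon et al. [BLP25] is also linear in the labels. Here linearity is a conclusion, and we determine when training forces it. Vladymyrov et al. [VOSG24] found that deep linear transformers trained on mixed noise levels adapt to the noise. Letey et al. [LRL+26] analyze what one linear attention block learns from nonlinear teachers.

The closest work on covariate shift is by Gatmiry et al. [GSR+24]. They show that spectra in $[1,\kappa]$ require depth $\Omega(\log\kappa)$, matching the Newton iteration of Fu et al. [FCJS23]. They also give minimizers of a restricted multilayer model that fail off the training covariances. Their depth bound rescales a prompt and uses the polynomial degree of the network, a viewpoint we adopt. Rescaling is unavailable once the determinant is fixed. We show that the required depth then stops growing with $\kappa$, and we find it exactly.

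Kalavasis et al. [KZZ24] prove transfer inequalities for low-degree polynomials and apply them to in-context regression. Those inequalities compare distributions with densities. Noiseless prompts lie on an algebraic variety that noisy prompts leave, and our transfer bound depends on the order to which a polynomial can vanish along it.

Several of our tools are borrowed. The convergence argument for gradient flow is that of lazy training [COB19]. Small networks for determinants come from the branching programs of Mahajan and Vinay [MV97]. Weighting an inverse by a determinant appears in [DM19], and spectra with matching power sums are familiar from moment lower bounds such as [KV17].

## 3 Preliminaries

**Notation.** Throughout, $d\ge2$. We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $\operatorname{adj}$ for the adjugate. The space of real polynomials of degree at most $m$ on symmetric $(d+1)\times(d+1)$ matrices is $\mathcal P_m$. For any polynomial $P$, $|P|$ is the Euclidean norm of its coefficients. Positive constants $C,c$ may depend on $d$, $L$, the covariance and the test task. Unless stated otherwise, they do not depend on the prompt lengths or the weights.

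### 3.1 In-context learning

A prompt consists of examples $z_i=(x_i,y_i)\in\mathbb R^{d+1}$, $1\le i\le M$, and a query $z_q=(x_q,0)$. Its Gram matrix is
$$Z=\frac1M\sum_{i=1}^M z_iz_i^\top=\begin{pmatrix}S&b\\ b^\top&\gamma\end{pmatrix}.$$
In a *noiseless prompt with covariance* $\Lambda\succ0$, the inputs are i.i.d. $\mathsf N(0,\Lambda)$ and $y_i=\langle w,x_i\rangle$ for an independent $w\sim\mathsf N(0,I_d)$. The Gram matrix is then
$$Z(S,w):=\begin{pmatrix}S&Sw\\ w^\top S&w^\top Sw\end{pmatrix}.$$
The risk of a predictor $\hat y$ on these prompts is $R_M(\hat y;\Lambda)=\mathbb E(\hat y-\langle w,x_q\rangle)^2$. The zero predictor has risk $\operatorname{tr}\Lambda$.

A *task* is a distribution $\mathcal D$ of $(x,y)$ with $x\sim\mathsf N(0,\Lambda)$ and all moments of $y$ finite. Its best linear predictor is $a=\Lambda^{-1}\mathbb E[xy]$, and its residual variance is $\sigma^2=\mathbb E(y-\langle a,x\rangle)^2$. When the examples and the query are i.i.d. from $\mathcal D$, the *excess error* is
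$$\mathcal E_M(\hat y;\mathcal D)=\mathbb E(\hat y-y_q)^2-\sigma^2 .$$
We write $\bar Z=\mathbb EZ$. By the Schur complement formula, $\det\bar Z=\sigma^2\det\Lambda$.

### 3.2 Deep linear self-attention networks

Each token, including the query, is embedded as $h^0=W^Ez$ and updated by
$$h^{l}=h^{l-1}+\sum_k W^{PV}_{lk}\Big(\frac1M\sum_{i=1}^M h_i^{l-1}(h_i^{l-1})^\top\Big)W^{KQ}_{lk}h^{l-1},\qquad l=1,\dots,L,$$
where $k$ indexes heads. The prediction is $\hat y=\langle r,h_q^L\rangle$. This stacks the layer of [ZFB24], with the query left out of the inner sum as in [ACDS23]. The omitted term contributes nothing at the minimum found in [ZFB24].

From now on $m=(3^L-1)/2$.

**Lemma 3.1.** *Every depth-$L$ network computes $\hat y=\langle F(Z),x_q\rangle$ for some $F\in\mathcal P_m^d$. If the width and number of heads are large enough in terms of $d$ and $L$, one choice of hidden weights gives every $F\in\mathcal P_m^d$ as $r$ varies.*

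We call such an architecture *wide*, and we identify a network with its polynomial $F$. Since the query is independent of the examples,
$$\mathcal E_M(F;\mathcal D)=\mathbb E\|F(Z)-a\|_\Lambda^2,\qquad \mathcal E_\infty(F;\mathcal D):=\lim_{M\to\infty}\mathcal E_M(F;\mathcal D)=\|F(\bar Z)-a\|_\Lambda^2 .$$

### 3.3 Training procedure

Training prompts are noiseless and have length $N\ge d$. Their covariance is drawn from a law $\nu$ on positive definite matrices with $\mathbb E\|\Lambda\|^{2m+1}<\infty$. The population loss is
$$\mathcal L_N(F)=\mathbb E_{\Lambda\sim\nu}R_N(F;\Lambda).$$
A *global minimizer* minimizes this loss over a wide architecture, or equivalently over $\mathcal P_m^d$. In the *fixed covariance case*, $\nu$ is a point mass at the covariance of the test task.

## 4 Main results

Section 4.1 treats task shifts, first at global minima and then at arbitrary weights. Section 4.2 treats covariate shifts. Section 4.3 returns to training on random covariances.

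### 4.1 Global minima and prediction error for new tasks

**Theorem 4.1 (Threshold for task shifts).**

*(a) If $m\le d$, the global minimizer is unique and has the form $F_*(Z)=Q_*(S)b$ for a matrix polynomial $Q_*$. In the fixed covariance case, for every task and every $M\geq1$,*
$$\mathcal E_M(F_*;\mathcal D)\le C\Big(\frac1M+\frac1{N^{2\lceil m/2\rceil}}\Big).$$

*(b) If $m>d$, then for every task with $\sigma>0$ and every $M>d$, the excess error $\mathcal E_M(\cdot\,;\mathcal D)$ is unbounded on the set of global minimizers.*

The proof is in Appendix A. At $L=1$, part (a) recovers the rate of [ZFB24]. Part (b) shows that their guarantee does not extend by even one layer past the threshold.

Training need not avoid the bad minimizers. Let $\vartheta$ collect all weights other than $r$, and consider gradient flow with relative learning rate $\varepsilon$ for the hidden weights:
$$\dot r=-\nabla_r\mathcal L_N,\qquad \dot\vartheta=-\varepsilon\nabla_\vartheta\mathcal L_N .$$

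**Theorem 4.2 (Gradient flow).** *Initialize all weights of a wide network as independent standard Gaussians. Almost surely, for all sufficiently small $\varepsilon\ge0$, the flow converges to a global minimizer $F_\varepsilon$.*

*Suppose also that $m>d$ and $\sigma>0$. For every $\delta>0$ there is $c>0$, independent of $N$, such that with probability at least $1-\delta$ we have $\mathcal E_\infty(F_\varepsilon;\mathcal D)\ge c$ for all sufficiently small $\varepsilon$.*

The proof is in Appendix B. How small $\varepsilon$ must be may depend on $N$ and on the initial point.

We next ask how accurately a network must be trained before it is forced to tolerate task shifts. The upper bound below holds at every width.

**Theorem 4.3 (Sharp transfer from training loss to new tasks).** *In the fixed covariance case, let $m\le d$. The minimum of $\mathcal L_N$ over $\mathcal P_m^d$ lies between $cN^{-m}$ and $CN^{-m}$, and the following hold.*

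*(a) Every depth-$L$ network satisfies*
$$\mathcal E_M(F;\mathcal D)\le \frac CM+C\Big(N^{m-1}+\frac{N^m}{M^m}\Big)\mathcal L_N(F).$$

*(b) If $\sigma>0$, there is a constant $M_0$ with the following property. For every $\ell\ge CN^{-m}$, some depth-$L$ network of size polynomial in $d$ has $\mathcal L_N(F)\le\ell$ and*
$$\mathcal E_M(F;\mathcal D)\ge c\,\sigma^4N^{m-1}\ell-\frac CM\qquad\text{for all }M\ge M_0 .$$

The proof is in Appendix C. For $M\ge N$, an attainable bound on the training loss therefore guarantees vanishing excess error exactly when it is $o(N^{-(m-1)})$. For one layer any loss $o(1)$ suffices. Two layers need $o(N^{-3})$ and three need $o(N^{-12})$. For example, a two-layer network can have training loss $N^{-2}$, far below that of any one-layer network, while its error on noisy prompts of the same length grows linearly in $N$.

### 4.2 Behavior of deep networks under covariate shifts

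The failure exhibited in [ZFB24] multiplies all inputs by a constant. We now fix the overall scale by requiring $\det\Lambda=1$. These are the covariances obtained from $I_d$ by volume-preserving linear maps.

The first result applies to every polynomial predictor. It therefore covers all networks with $m<d$, even with biases, positional encodings, or the unmasked attention of [ZFB24].

**Theorem 4.4 (Lower bound for covariate shifts).** *Let $\hat y$ be a polynomial of degree at most $2d$ in the entries of a prompt of any length $M$, and let $0<\delta<1$. There is a diagonal $\Lambda$ with $\det\Lambda=1$ and condition number at most $2^{14}d^8\delta^{-4}$ such that*
$$R_M(\hat y;\Lambda)\ge(1-\delta)\operatorname{tr}\Lambda .$$

One more degree changes the answer. The predictor $x_q^\top\operatorname{adj}(S)b$ has degree $2d+1$, and on noiseless prompts it equals $\det(S)\langle w,x_q\rangle$. The law of $\det S$ depends on $\Lambda$ only through $\det\Lambda$. The next theorem shows that predictors of this kind are minimax optimal at every depth.

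**Theorem 4.5 (Exact minimax error).** *Let $M\ge d$, and let $D$ be the determinant of $\frac1M\sum_{i\le M}g_ig_i^\top$ for i.i.d. $g_i\sim\mathsf N(0,I_d)$. For every nonempty $T\subset(0,\infty)$,*
$$\inf_{F\in\mathcal P_m^d}\ \sup_{\Lambda\succ0:\ \det\Lambda\in T}\frac{R_M(F;\Lambda)}{\operatorname{tr}\Lambda}=\inf_{\substack{\deg p\le\lfloor m/d\rfloor\\ p(0)=1}}\ \sup_{t\in T}\ \mathbb E\,p(tD)^2 .$$
*For $T=\{1\}$ the value is $1$ if $m<d$. If $d\le m<2d$, it is*
$$1-\frac{(M-d+1)(M-d+2)}{(M+1)(M+2)}\le\frac{2d}{M+1},$$
*and a network of size polynomial in $d$ attains this error whenever $m\geq d$.*

Both theorems are proved in Appendix D. For comparison, the network of [ZFB24] has relative error $(d+1)/(M+d+1)$ when it is trained and tested on length-$M$ prompts with $\Lambda=I_d$. Depth $\lceil\log_3(2d+1)\rceil$ achieves about twice this error on all covariances of determinant one at once. Some restriction on scale is necessary: for $T=(0,\infty)$, letting $t\to0$ shows that the value is $1$ at every depth.

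### 4.3 Networks trained on prompts with random covariate distributions

Training on random covariances does not make one layer robust [ZFB24]. From the threshold on, an arbitrarily small amount of diversity is enough for volume-preserving shifts.

**Corollary 4.6.** *Let $m\ge d$ and $\mathcal C=\{\Lambda\succ0:\det\Lambda=1\}$. Suppose that the support of $\nu$ is a compact subset of $\mathcal C$ with nonempty interior in $\mathcal C$. For every compact $\mathcal C'\subset\mathcal C$ there is $C=C(\nu,\mathcal C',L)$ such that every global minimizer satisfies*
$$\sup_{\Lambda\in\mathcal C'}R_N(F;\Lambda)\le C/N .$$

By Theorem 4.4, this conclusion is false for every $m<d$, whatever the training distribution.

## 5 Proof ideas

We state here the four lemmas on which the results rest. Their proofs are in the appendices.

### 5.1 What noiseless prompts determine

The training loss sees a network only on singular Gram matrices. A task with $\sigma>0$ has a nonsingular one.

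**Lemma 5.1.** *A polynomial that vanishes at $Z(S,w)$ for all $S\succ0$ and all $w$ is divisible by $\det Z$. This holds for symmetric matrices of any size at least two. In particular, it applies to polynomials that vanish on all singular positive semidefinite matrices.*

Since $\det Z$ has degree $d+1$, noiseless prompts determine a network everywhere exactly when $m\le d$. To identify the network that training selects, we project onto linear functions of $w$. The point is that this projection does not raise the degree.

**Lemma 5.2.** *For every $F\in\mathcal P_m^d$ there is a matrix polynomial $Q$ of degree at most $m-1$ such that, for all $M$ and $\Lambda$,*
$$R_M(Q(S)b;\Lambda)=\mathbb E\|\Lambda^{1/2}(I-Q(S)S)\|_F^2\le R_M(F;\Lambda).$$

### 5.2 The order of vanishing

During training with fixed covariance, $S-\Lambda$ has size $N^{-1/2}$. For $H\in\mathcal P_m$, expand
$$H(Z(\Lambda+\Delta,w))=\sum_{k=0}^mH_k(\Delta,w),\tag{1}$$
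with $H_k$ homogeneous of degree $k$ in $\Delta$. A polynomial whose expansion begins at order $k$ has mean square of order $N^{-k}$ on training prompts. A truncated estimate of the residual variance begins at order $m-1$, which gives Theorem 4.3(b). The matching upper bound says that a polynomial beginning at order $m$ cannot depend on the labels at all.

**Lemma 5.3.** *Let $m\le d$. Then $H_0=\dots=H_{m-1}=0$ if and only if $H$ is a homogeneous polynomial of degree $m$ in $S-\Lambda$ alone.*

### 5.3 Hiding the determinant

For Theorem 4.4 we vary one large eigenvalue. The other $d-1$ eigenvalues must compensate, and the network could try to read the inverse of the large one from them. We move them in a way that no symmetric polynomial of degree below $d-1$ can detect.

**Lemma 5.4.** *For $n\ge1$ and $t\ge1/4$ there are $\mu_1(t),\dots,\mu_n(t)\in[1/(tn^2),4]$ with product $1/t$ whose power sums of orders $1,\dots,n-1$ do not depend on $t$.*

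## 6 Conclusion and future work

The two conclusions of [ZFB24] about distribution shift extend to depth $\log_3(2d+1)$, and determinants end both of them. A network that can form $\operatorname{adj}(S)b$ can undo every volume-preserving covariate shift. With one more degree it can form $\det Z$, which noiseless training cannot see.

Several questions remain. Theorems 4.1 and 4.2 concern wide networks, and we do not identify the minimizers at width $d+1$. Theorem 4.2 uses a small hidden learning rate, and equal rates or small initialization might select different minimizers. Finally, Theorem 4.3 is sharp in $N$ but does not track $d$, so it leaves open the regime in which $N$ is proportional to $d$.

## A Proof of Theorem 4.1

### A.1 Proof of Lemma 3.1

By induction, $h^l=A_l(Z)z$ for every token, with the same matrix polynomial $A_l$. The inner sum in layer $l+1$ is $A_lZA_l^\top$. Hence $\deg A_l\le m_l$, where $m_0=0$ and $m_{l+1}=3m_l+1$, so that $m_L=m$.

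For the converse, say that a scalar polynomial $P$ is *stored* if a block of $d+1$ coordinates of every token equals $P(Z)z$. Let the embedding store $1$ and set all other coordinates to zero. Suppose $P_1,P_2,P_3$ are stored. Take a head whose value, key and query are coordinate $\alpha$ of the first block, coordinate $\beta$ of the second and coordinate $j$ of the third. It can add any multiple of
$$Z_{\alpha\beta}P_1P_2P_3\,\langle e_j,z\rangle$$
to an unused coordinate. Thus one layer can store any linear combination of products $Z_{\alpha\beta}P_1P_2P_3$, using $d+1$ heads per term.

Every nonconstant monomial of degree at most $3m_l+1$ is such a product with $\deg P_i\le m_l$. So all monomials of degree at most $m$ can be stored after $L$ layers, and $r$ then selects any $F$. ∎

**Size of the examples.** Suppose $P$ is an entry of a product of at most $m$ matrices of size at most $s$, whose entries are linear forms in $Z$. After layer $l$, store only the entries of products of at most $m_l$ consecutive factors. A nonempty product of at most $3m_l+1$ factors splits into one factor and three such products. So $P$ can be stored at depth $L$ with size polynomial in $d,s,m$.

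By [MV97], an $n\times n$ determinant is an entry of a product of $n$ matrices of size $O(n^2)$ with linear entries. This covers $\det Z$ and the entries of $\operatorname{adj}(S)b$, which are $d\times d$ determinants by Cramer's rule. The example in Appendix C is a linear combination of $O(m)$ such products in each coordinate.

### A.2 Proof of Lemma 5.1

We have $\det Z=\gamma\det S-b^\top\operatorname{adj}(S)b$. This polynomial is irreducible, by induction on the size. Indeed, in any factorization one factor is free of $\gamma$, so it divides both $\det S$ and $b^\top\operatorname{adj}(S)b$. The first is irreducible and the second has smaller degree in $S$, so that factor is constant.

Let $H$ vanish as stated. Division in the variable $\gamma$ gives
$$(\det S)^kH=G\det Z+G'(S,b)$$
for some $k$ and polynomials $G,G'$. For $S\succ0$ and any $b$, evaluate at $Z(S,S^{-1}b)$ to get $G'(S,b)=0$. Thus $G'=0$, and irreducibility shows that $\det Z$ divides $H$. ∎

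### A.3 Proof of Lemma 5.2

Fix $S$ and let $G_j(w)=F_j(Z(S,w))$. The orthogonal projection of $G_j$ onto linear functions of $w\sim\mathsf N(0,I_d)$ is $\langle\mathbb E[wG_j],w\rangle$. Gaussian integration by parts and the chain rule give
$$\mathbb E[wG_j]=\mathbb E\nabla G_j=Sq_j(S),\qquad q_j(S):=\mathbb E_w\big[(\nabla_bF_j+2w\,\partial_\gamma F_j)(Z(S,w))\big].$$
Since $Z(S,w)$ is linear in $S$, the polynomial $q_j$ has degree at most $m-1$.

Let $Q$ have rows $q_j^\top$. Every coordinate of $F(Z(S,w))-Q(S)Sw$ is orthogonal to all linear functions of $w$. Hence
$$\mathbb E_w\|F(Z(S,w))-w\|_\Lambda^2\ge\mathbb E_w\|(Q(S)S-I)w\|_\Lambda^2=\|\Lambda^{1/2}(I-Q(S)S)\|_F^2 .$$
Averaging over $S$ finishes the proof. ∎

### A.4 The set of minimizers

Let $\mathcal N\subset\mathcal P_m^d$ consist of the polynomials whose coordinates are all divisible by $\det Z$. It is trivial exactly when $m\le d$.

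The loss is a squared $L^2$ distance minimized over a finite-dimensional space. So minimizers exist, and any two differ by an $H$ that vanishes almost surely on training prompts. Since $N\ge d$, the pair $(S,w)$ has a density. Therefore $H(Z(S,w))$ vanishes identically, and $H\in\mathcal N$ by Lemma 5.1. Conversely, adding an element of $\mathcal N$ does not change the loss. With Lemma 5.2, we obtain
$$\operatorname{argmin}\mathcal L_N=F_*+\mathcal N,\qquad F_*=Q_*(S)b.\tag{2}$$
This proves the first statement of (a).

For (b), consider the minimizers $F_*+t\det(Z)e_1$. On a prompt from $\mathcal D$ with $M>d$, the Cauchy–Binet formula gives
$$\mathbb E\det Z=\frac{M(M-1)\cdots(M-d)}{M^{d+1}}\,\sigma^2\det\Lambda>0 .$$
So $\det Z$ is nonzero in $L^2$, and the excess error tends to infinity with $t$.

### A.5 The rate for fixed covariance

Define the truncated Neumann series
$$Q_k(S)=\sum_{j=0}^{k-1}(I-\Lambda^{-1}S)^j\Lambda^{-1},\qquad I-Q_k(S)S=(I-\Lambda^{-1}S)^k,\tag{3}$$
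with $Q_0=0$. Put $\Xi_N=\sqrt N(S-\Lambda)$. Every matrix polynomial of degree at most $m-1$ can be written uniquely as $Q(S)=Q_m(S)-N^{-m/2}P(\Xi_N)$ with $\deg P\le m-1$. Then
$$J_N(P):=N^m\mathcal L_N(Q(S)b)=\mathbb E\big\|\Lambda^{1/2}\big[(-\Lambda^{-1}\Xi_N)^m+P(\Xi_N)(\Lambda+N^{-1/2}\Xi_N)\big]\big\|_F^2 .$$
By Lemma E.1(ii), the coefficients of this quadratic function of $P$ are within $O(N^{-1/2})$ of those of
$$J_\infty(P)=\mathbb E\big\|\Lambda^{1/2}\big[(-\Lambda^{-1}\Xi)^m+P(\Xi)\Lambda\big]\big\|_F^2,$$
where $\Xi$ is a nondegenerate centered Gaussian symmetric matrix.

The function $J_\infty$ is strictly convex. Its minimum is positive, because $P$ cannot cancel the term of degree $m$. Hence the minimizers satisfy $P_N=P_\infty+O(N^{-1/2})$, and $\min J_N\to\min J_\infty>0$. Each $\min J_N$ is also positive, since $I-Q(S)S$ equals $I$ at $S=0$ and so is a nonzero polynomial. It follows that
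$$cN^{-m}\le\min\mathcal L_N\le CN^{-m},\tag{4}$$
and that $|F_*|\le C$.

If $m$ is odd, the map $P(\Xi)\mapsto-P(-\Xi)$ preserves $J_\infty$, so $P_\infty(0)=0$. For either parity we conclude that
$$I-Q_*(\Lambda)\Lambda=N^{-m/2}P_N(0)\Lambda=O(N^{-\lceil m/2\rceil}).$$
Finally, $F_*(\bar Z)=Q_*(\Lambda)\Lambda a$, and $\mathbb E\|F_*(Z)-F_*(\bar Z)\|^2\le C/M$ by Lemma E.1(i). This proves (a). ∎

## B Proof of Theorem 4.2

**Convergence.** Write the network as $F=\Phi(\vartheta)r$, where $\Phi(\vartheta)$ is a linear map into $\mathcal P_m^d$ that depends polynomially on $\vartheta$. By Lemma 3.1 it is onto for some $\vartheta$, and hence for almost every $\vartheta$. Fix an initial point $(\vartheta_0,r_0)$ at which $\Phi_0=\Phi(\vartheta_0)$ is onto. In this step and the next, constants may depend on $N$ and the initial point, but not on $\varepsilon$ or time.

By (2), there is a surjective linear map $\Pi$ from $\mathcal P_m^d$ to a Euclidean space, with kernel $\mathcal N$, such that
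$$\mathcal L_N(F)=\min\mathcal L_N+\tfrac12\|\Pi(F-F_*)\|^2 .$$
Put $B(\vartheta)=\Pi\Phi(\vartheta)$ and $\xi=B(\vartheta)r-\Pi F_*$. Choose a closed ball around $\vartheta_0$ on which $BB^\top\succeq\mu I$ for some $\mu>0$. While $\vartheta$ stays in the ball,
$$\dot r=-B^\top\xi,\qquad \frac{\mathrm d}{\mathrm dt}\tfrac12\|\xi\|^2\le-\|B^\top\xi\|^2\le-\mu\|\xi\|^2 .$$
So $\|\xi\|$ and $\|\dot r\|$ are at most $Ce^{-\mu t}$. In particular $r$ is bounded, and $\|\dot\vartheta\|\le C\varepsilon e^{-\mu t}$. For small $\varepsilon$, then, $\vartheta$ stays within $C\varepsilon$ of $\vartheta_0$ and never leaves the ball. The flow converges to a point with $\xi=0$, which is a global minimizer.

**The limit.** Let $B_0=B(\vartheta_0)$, and let $P_0$ be the orthogonal projection onto $\ker B_0=\Phi_0^{-1}(\mathcal N)$. Since $P_0\dot r=-P_0(B-B_0)^\top\xi$, we have $P_0r_\infty=P_0r_0+O(\varepsilon)$. Also $B_0r_\infty=\Pi F_*+O(\varepsilon)$. Thus, with $B_0^+$ the pseudoinverse,
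$$F_\varepsilon=\Phi_0B_0^+\Pi F_*+\Phi_0P_0r_0+O(\varepsilon).\tag{5}$$

**The error.** Let $m>d$ and $\sigma>0$, and condition on $\vartheta_0$. The first term of (5) is then deterministic. The second is a nondegenerate Gaussian on $\mathcal N$, because $\Phi_0$ maps $\ker B_0$ onto $\mathcal N$. Its law does not depend on $N$.

The functional $F\mapsto\langle e_1,F(\bar Z)\rangle$ is nonzero on $\mathcal N$, since $\det\bar Z>0$. So the first coordinate $Y$ of $\lim_{\varepsilon\to0}F_\varepsilon(\bar Z)-a$ is conditionally Gaussian, with a variance $v(\vartheta_0)>0$ that does not depend on $N$. Therefore
$$\mathbb P(|Y|\le\eta)\le\mathbb E\min\{1,\eta/\sqrt{v(\vartheta_0)}\}.$$
By dominated convergence, the right side is at most $\delta$ for some $\eta>0$ independent of $N$. When $|Y|>\eta$, we have $\mathcal E_\infty(F_\varepsilon;\mathcal D)\ge\lambda_{\min}(\Lambda)\eta^2$ for all small $\varepsilon$. ∎

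## C Proof of Theorem 4.3

The order of the minimum loss was established in (4).

### C.1 Proof of Lemma 5.3

A homogeneous polynomial of degree $m$ in $S-\Lambda$ clearly has $H_0=\dots=H_{m-1}=0$. Conversely, suppose that $H(Z(\Lambda+\Delta,w))=H_m(\Delta,w)$ identically.

Let $\Delta\prec0$. There is a basis $v_1,\dots,v_d$ with $\Delta v_j=-\theta_j\Lambda v_j$ and $\theta_j>0$. The symmetric matrix $S_j=\Lambda+\Delta/\theta_j$ annihilates $v_j$, so $Z(S_j,w+tv_j)=Z(S_j,w)$ for all $w$ and $t$. By homogeneity,
$$H_m(\Delta,w+tv_j)=\theta_j^m\,H(Z(S_j,w+tv_j))=\theta_j^m\,H(Z(S_j,w))=H_m(\Delta,w).$$
Since the $v_j$ span $\mathbb R^d$, we get $H_m(\Delta,w)=H_m(\Delta,0)$. This holds on an open set of $\Delta$, hence identically.

The polynomial $H(Z)-H_m(S-\Lambda,0)$ therefore vanishes at every $Z(S,w)$. Its degree is at most $d$, so it is zero by Lemma 5.1. ∎

### C.2 The upper bound

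For $H\in\mathcal P_m$, let $\|H\|_N^2=\mathbb EH(Z)^2$ on training prompts. Substituting $\Delta=N^{-1/2}\Xi_N$ in (1) and applying Lemma E.1(ii) gives
$$\|H\|_N^2\ge c\sum_{k=0}^mN^{-k}|H_k|^2.\tag{6}$$
Let $\mathcal K$ be the space of homogeneous polynomials of degree $m$ in $S-\Lambda$. Write $H=H'+H''$, with $H''\in\mathcal K$ and $H'$ orthogonal to $\mathcal K$ in the coefficient inner product.

By Lemma 5.3, the linear map $H\mapsto(H_k)_{k<m}$ has kernel $\mathcal K$. By Lemma 5.1, the map $H\mapsto(H_k)_{k\le m}$ is injective. Neither map depends on $N$, so (6) yields
$$|H'|^2\le CN^{m-1}\|H\|_N^2,\qquad |H''|^2\le|H|^2\le CN^m\|H\|_N^2 .$$
On a test prompt, Lemma E.1(i) gives $\mathbb EH'(Z)^2\le C|H'|^2$ and $\mathbb EH''(Z)^2\le CM^{-m}|H''|^2$. Hence
$$\mathbb E_{\mathcal D}H(Z)^2\le C\big(N^{m-1}+N^mM^{-m}\big)\|H\|_N^2.\tag{7}$$

Now let $F^\circ=Q_m(S)b$. By (3), $\mathcal L_N(F^\circ)\le CN^{-m}$. Since $F^\circ(\bar Z)=a$, we also have $\mathcal E_M(F^\circ;\mathcal D)\le C/M$. Each coordinate $H$ of $F-F^\circ$ satisfies
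$$\|H\|_N^2\le C\big(\mathcal L_N(F)+\mathcal L_N(F^\circ)\big)\le C\mathcal L_N(F),$$
where the last step uses (4). Applying (7) to each coordinate proves (a).

### C.3 The matching example

Let $u(Z)=\gamma-b^\top Q_{m-1}(S)b$, which has degree at most $m$. On noiseless prompts, (3) gives
$$u=w^\top S(I-\Lambda^{-1}S)^{m-1}w,$$
so $\|u\|_N^2\le CN^{-(m-1)}$. On the task $\mathcal D$, we have $u(\bar Z)=\sigma^2$ if $m>1$, and $u(\bar Z)=\mathbb Ey^2\ge\sigma^2$ if $m=1$. By Lemma E.1(i), $\mathbb E_{\mathcal D}u(Z)^2\ge\sigma^4/2$ for all $M$ beyond some $M_0$.

Take $F=F^\circ+t\,u\,e_1$ with $t^2=c_0N^{m-1}\ell$. Then $\mathcal L_N(F)\le C_1N^{-m}+C_1c_0\ell$ for a constant $C_1$. This is at most $\ell$ when $c_0=1/(2C_1)$ and $\ell\ge2C_1N^{-m}$. For $M\ge M_0$,
$$\mathcal E_M(F;\mathcal D)\ge\tfrac12t^2\Lambda_{11}\,\mathbb E_{\mathcal D}u^2-\mathcal E_M(F^\circ;\mathcal D)\ge c\sigma^4N^{m-1}\ell-C/M .$$
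The size bound was given in Appendix A.1. ∎

## D Proofs for covariate shifts

### D.1 Proof of Lemma 5.4

Choose $\phi$ with $4\sin^2\phi=1/t$, and set
$$\mu_j=4\sin^2\frac{\phi+\pi j}{n}=\big|1-e^{2i(\phi+\pi j)/n}\big|^2,\qquad j=1,\dots,n.$$
The product is $|1-e^{2i\phi}|^2=1/t$. The inequality $|\sin n\theta|\le n|\sin\theta|$ gives $\mu_j\ge1/(tn^2)$. For $k<n$, $\mu_j^k$ is a trigonometric polynomial of degree $k$ in $2(\phi+\pi j)/n$. Summing over $j$ removes all its nonconstant terms. ∎

### D.2 Proof of Theorem 4.4

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Substitute $y_i=\langle w,x_i\rangle$ and expand $\hat y\,w_1x_{q,1}$ into monomials in the coordinates of $w$ and of the inputs. Each monomial has degree at most $2d+1$ in the inputs. It has nonzero mean only if every exponent is even.

Such a monomial contains $x_{q,1}^2$. It also contains a second factor $w_1$. That factor comes from a label, so it is accompanied by some $x_{i,1}$ with $i\le M$, and the monomial contains $x_{i,1}^2$. Consequently
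$$\mathbb E[\hat y\,w_1x_{q,1}]=\lambda_1^2\,g(\lambda_1,\dots,\lambda_d)$$
for a polynomial $g$ of degree at most $d-2$. Both $\mathbb E[\langle w,x_q\rangle w_1x_{q,1}]$ and $\mathbb E(w_1x_{q,1})^2$ equal $\lambda_1$. The Cauchy–Schwarz inequality now gives
$$R_M(\hat y;\Lambda)\ge\lambda_1\big(1-\lambda_1g(\lambda)\big)^2.\tag{8}$$

Set $\lambda_1=t$, and let $(\lambda_2,\dots,\lambda_d)$ be a uniformly random permutation of the numbers in Lemma 5.4 with $n=d-1$. Then $\det\Lambda=1$. The average of $g$ over permutations is symmetric in these $n$ numbers and has degree at most $n-1$. It is therefore a polynomial in $t$ and their first $n-1$ power sums, which are constant. So the average of $1-tg(\lambda)$ is a polynomial $p(t)$ with $p(0)=1$ and $\deg p\le d-1$. By (8) and Jensen's inequality, some permutation has risk at least $t\,p(t)^2$.

Apply Lemma E.2 with $t_0=8d/\delta$ and $K=16d^2/\delta$. It gives $t\in[t_0,Kt_0]$ with $p(t)^2\ge1-\delta/2$. Since $\operatorname{tr}\Lambda\le t+4d\le(1+\delta/2)t$, the risk is at least $(1-\delta)\operatorname{tr}\Lambda$. The condition number is at most $t^2d^2\le2^{14}d^8\delta^{-4}$. ∎

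### D.3 Proof of Theorem 4.5

Write $S=\Lambda^{1/2}W\Lambda^{1/2}$, where $W=\frac1M\sum_ig_ig_i^\top$ and $D=\det W$.

**Upper bound.** Given an admissible $p$, take
$$F=\frac{1-p(\det S)}{\det S}\operatorname{adj}(S)b .$$
This is a polynomial of degree at most $d\lfloor m/d\rfloor\le m$. On noiseless prompts it equals $(1-p(\det S))w$, so its risk is $\operatorname{tr}(\Lambda)\,\mathbb Ep(D\det\Lambda)^2$.

**Lower bound, step one: growth.** Let $F$ have a finite supremum. By Lemma 5.2 we may assume $F=Q(S)b$. Split $A(S)=Q(S)S$ into homogeneous parts $A_1,\dots,A_m$. Fix $t_1\in T$. For all $\Lambda$ with determinant $t_1$,
$$\mathbb E\|\Lambda^{1/2}A(\Lambda^{1/2}W\Lambda^{1/2})\|_F^2\le C\operatorname{tr}\Lambda .$$
In this proof, $C$ may depend on $F$, $M$ and $t_1$, but not on $\Lambda$.

Since $W$ has a density, the $L^2$ norm is a norm on polynomials of degree at most $m$ in $W$. It therefore controls the value of each homogeneous part at $W=I$. Rescaling $\Lambda$, we obtain for every $\Lambda\succ0$
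$$\|\Lambda^{1/2}A_k(\Lambda)\|_F\le C(\operatorname{tr}\Lambda)^{1/2}(\det\Lambda)^{k/d}.\tag{9}$$

**Step two: divisibility.** By (9), $\|\Lambda A_k(\Lambda)\|_F\le C\operatorname{tr}(\Lambda)(\det\Lambda)^{k/d}$. So $\Lambda A_k(\Lambda)$ vanishes on singular positive semidefinite matrices, and Lemma 5.1 lets us divide it by $\det\Lambda$. We can repeat this while the remaining exponent is positive. With $j=\lceil k/d\rceil$, we get
$$\Lambda A_k(\Lambda)=(\det\Lambda)^jB_k(\Lambda),$$
where $B_k$ is zero or homogeneous of degree $k+1-jd\le1$. Thus $B_k$ is constant if $k=jd-1$, linear if $k=jd$, and zero otherwise.

If $k=jd$, then (9) reads $\|\Lambda^{-1/2}B_k(\Lambda)\|_F\le C(\operatorname{tr}\Lambda)^{1/2}$. Hence
$$\|v^\top B_k(\Lambda)\|\le C(v^\top\Lambda v)^{1/2}(\operatorname{tr}\Lambda)^{1/2}$$
for every $v$, and by continuity this holds for all $\Lambda\succeq0$. Taking $\Lambda=xx^\top$ and $v\perp x$ shows that each column $\beta(x)$ of $B_k(xx^\top)$ is parallel to $x$. The identities $x_i\beta_l=x_l\beta_i$ force the quadratic map $\beta$ to be $x$ times a linear form. Rank-one matrices span the symmetric matrices, so $B_k(\Lambda)=\Lambda U_j$ for a constant matrix $U_j$.

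Collecting terms gives
$$I-A(S)=P(\det S)-S^{-1}V(\det S),$$
where $P$ and $V$ are matrix polynomials in one variable with $P(0)=I$, $V(0)=0$ and $\deg P\le\lfloor m/d\rfloor$.

**Step three: the second term does not help.** For $\det\Lambda=t$, expand the squared norm in Lemma 5.2 and drop a nonnegative term:
$$R_M(F;\Lambda)\ge\mathbb E\|\Lambda^{1/2}P(tD)\|_F^2-2\,\mathbb E\operatorname{tr}\big[P(tD)^\top\Lambda^{1/2}W^{-1}\Lambda^{-1/2}V(tD)\big].$$
The last integrand is a polynomial in $W$, because $V(0)=0$. Conjugating $W$ by a uniformly random orthogonal matrix preserves its law and its determinant. So we may replace $W^{-1}$ by $\operatorname{tr}(W^{-1})I/d$, and the last expectation depends on $\Lambda$ only through $t$.

Take $\Lambda=\operatorname{diag}(\tau,t/\tau,1,\dots,1)$ and let $\tau\to\infty$. The lower limit of $R_M(F;\Lambda)/\operatorname{tr}\Lambda$ is at least $\mathbb EP_{11}(tD)^2$. This holds for every $t\in T$, and $p=P_{11}$ is admissible. The identity follows.

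**The value for $T=\{1\}$.** If $m<d$, only $p=1$ is admissible. If $d\le m<2d$, the minimum over linear $p$ is $1-(\mathbb ED)^2/\mathbb ED^2$. By the Bartlett decomposition, $M^dD$ is a product of independent $\chi^2_k$ variables for $k=M-d+1,\dots,M$. Hence
$$\frac{(\mathbb ED)^2}{\mathbb ED^2}=\prod_{k=M-d+1}^M\frac k{k+2}=\Big(1-\frac d{M+1}\Big)\Big(1-\frac d{M+2}\Big).$$
The corresponding network is a multiple of $\operatorname{adj}(S)b$, whose size was bounded in Appendix A.1. ∎

### D.4 Proof of Corollary 4.6

The squared error is a polynomial of degree at most $4m+2$ in the inputs. By Isserlis' formula for Gaussian moments, $\Lambda\mapsto R_N(F;\Lambda)$ is a polynomial of degree at most $2m+1$.

The set $\mathcal C$ is the image of the traceless symmetric matrices under the exponential map. By analyticity, a polynomial that vanishes on a nonempty open subset of $\mathcal C$ vanishes on all of it. So $L^1(\nu)$ is a norm on the finite-dimensional space of restrictions to $\mathcal C$ of polynomials of degree at most $2m+1$. Since the risk is nonnegative,
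$$\sup_{\Lambda\in\mathcal C'}R_N(F;\Lambda)\le C(\nu,\mathcal C',L)\,\mathcal L_N(F).$$
By Theorem 4.5, $\min\mathcal L_N\le2d\,\mathbb E_\nu[\operatorname{tr}\Lambda]/(N+1)$. ∎

## E Technical lemmas

**Lemma E.1.**

*(i) On a prompt from a task, $\mathbb E\|Z-\bar Z\|_F^{2k}\le CM^{-k}$ for each fixed $k$. In particular, $\mathbb E(H(Z)-H(\bar Z))^2\le C|H|^2/M$ for all $H\in\mathcal P_m$.*

*(ii) Each mixed moment of $\Xi_N=\sqrt N(S-\Lambda)$ is within $O(N^{-1/2})$ of the corresponding moment of a nondegenerate centered Gaussian symmetric matrix $\Xi$. For polynomials $P$ of bounded degree, uniformly in $N\ge d$,*
$$c|P|^2\le\mathbb EP(\Xi_N,w)^2\le C|P|^2 .$$

*Proof.* The first bound in (i) is the Marcinkiewicz–Zygmund inequality, applied to each entry. The second follows by expanding $H$ about $\bar Z$.

For (ii), the cumulants of $\Xi_N$ of order $k\ge2$ are $N^{1-k/2}$ times those of $xx^\top$, which gives the claim about moments. The limit is nondegenerate because $\operatorname{Var}(x^\top Ax)=2\operatorname{tr}(A\Lambda A\Lambda)>0$ for symmetric $A\ne0$. The second-moment matrix of the monomials in $(\Xi_N,w)$ is positive definite for each $N\ge d$, since this pair has a density. It converges to a positive definite matrix, so its eigenvalues are uniformly bounded above and away from zero. ∎

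**Lemma E.2.** *If $\deg p\le n$, $p(0)=1$, $t_0>0$ and $K\ge4$, then $\max_{[t_0,Kt_0]}p^2\ge1-8n^2/K$.*

*Proof.* The extremal property of Chebyshev polynomials gives $\max_{[t_0,Kt_0]}|p|\ge1/\cosh(2n\operatorname{artanh}K^{-1/2})$. Now use $\cosh^{-2}x\ge1-x^2$, and $\operatorname{artanh}x\le4x/3$ for $0\le x\le1/2$. ∎
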